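# How Wide Must a Layer Be to Forget Classes by Pruning?

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to unlearn a class is to prune the filters that discriminate it. The surviving filters may nevertheless identify the class jointly. We ask how wide a layer must be so that any $r$ of its $C$ classes can be hidden by pruning while the others remain separable. We measure the *leak* of a pruning mask by the average Total Variation (TV) distance between a forgotten class and the mixture of the remaining classes. For filters that are independent given the class, but otherwise arbitrary, forgetting one class exactly takes exactly $C$ filters. For many classes there is a sharp threshold. With no error on the remaining classes, leak $1/2$ is attainable with $2C^2$ filters, while any smaller constant leak requires $\exp(\Omega(r/\ln C))$ filters when $\ln^2C\ll r\le C/2$. The exponential bound persists for small constant leak and error. When the forgotten classes must also be indistinguishable from each other, we determine the optimal trade-off between leak and error below this width. Dependence removes the barrier: $C$ dependent filters can forget any half of the classes exactly, although none of them is discriminative on its own.

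## 1 Introduction

Editing a trained network by deleting components is cheap, and needs neither gradients nor a loss function. Murti and Bhattacharyya [1] propose to choose the components distributionally. They score each filter by a lower bound on the TV distance between its output on a class and its output on the class complement. Their algorithm DISCEDIT-U forgets a class by pruning the filters with the highest scores. They report that it degrades once classes outnumber the width, and that fine-tuning on the remaining classes restores some accuracy on the forgotten one. Both observations are left for future work.

In this work, we apply their measure of discrimination to the layer that *survives* the edit. Suppose filter $a$ fires exactly on class $a$. Pruning filter $c$ removes the only filter that responds to class $c$. Yet that class is still recognized perfectly, because it alone leaves the layer silent. This raises a question about capacity: if the layer could be designed freely, how many filters would it need to serve every forgetting request by pruning alone?

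We study mainly layers whose filters are independent given the class. Every layer has an independent counterpart with the same single-filter distributions, and hence the same scores. So **any guarantee derived from single-filter statistics alone is subject to our lower bounds, whatever the true dependence is.** Our contributions are as follows.

**One filter per class.** Exact forgetting of any single class needs $C$ independent filters, and $C$ suffice (Theorem 1).

**A sharp threshold at leak 1/2.** If the remaining classes stay perfectly separable, polynomial width achieves leak $1/2$. Doing better by any constant takes width exponential in $r/\ln C$ (Theorem 2).

**The trade-off with errors.** For masks that also merge the forgotten classes, the optimal trade-off below exponential width is given by a Poisson process, and width $C$ already attains it (Theorem 3). For example, 95% accuracy on the remaining classes forces a leak of at least $0.716-o(1)$.

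**Exact forgetting of many classes.** We show that a power of $\ln C$ must be lost in the exponent (Theorem 4). For dependent filters we determine the least width exactly (Theorem 5).

Table 1 gives the least width needed to forget any half of the classes with no error on the rest, for $C$ a power of two.

| Filters | Leak allowed | Least width |
|---|---|---|
| Independent | $1/2$ | at most $2C^2$ |
| Independent | any fixed $\varepsilon\in[0,1/2)$ | between $e^{\Omega(C/\ln C)}$ and $e^{O(C/\ln^{1/4}C)}$ |
| Arbitrary | $0$ | exactly $C$ |

**Table 1:** Width needed to forget any $C/2$ classes.

### 1.1 Related Work

**Unlearning in representations.** Linear probes recover classes that appear forgotten at the output [2]. Cai et al. [3] find that even retrained features keep such classes recognizable, and design edits against detectors. Basu Roy Chowdhury et al. [4] study the information-theoretic limits of general erasure maps.

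The closest result we know is due to Mirmahdi et al. [5, Theorem 4]. If every class collapses to a point, any deterministic edit that keeps the remaining classes distinct leaves the forgotten class detectable. They also give an example of perfect hiding, in which forgotten inputs carry a random remaining label. Collapsed classes are a special case of independent filters. For pruning, we allow arbitrary variation within each filter. Perfect hiding then becomes possible, and the issue is its cost.

**Size lower bounds.** Such bounds are known for the memory of unlearning algorithms [6], the dimension of representations used to evaluate unlearning [7], and neuron pruning of random networks [8]. Sperner families appear in the unlearning schemes of [9]. We know of no earlier bound on the width needed to hide classes by pruning.

**Techniques.** Theorem 1 is a rank argument in the style of Fisher's inequality. Theorem 2 uses the independence of records [10], a greedy construction in the spirit of the container method, and a Turán-type fact for digraphs of the kind studied in [11]. Theorem 3 adapts the decoupling idea behind Newman's inequality [12] and the Chen–Stein method [13]. Theorems 4 and 5 use a known subcube partition [14, 15] and standard secret sharing [16].

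## 2 Background and Notation

**Notation.** Write $[C]=\{1,\dots,C\}$. A *layer of width $N$* assigns to each class $a\in[C]$ the joint law $P_a$ of the outputs of $N$ filters. The outputs may take values in arbitrary measurable spaces. Let $P_{a,j}$ be the law of filter $j$, and $P_a^T$ the joint law of the filters in $T\subseteq[N]$. The layer is *independent* if $P_a=\bigotimes_jP_{a,j}$ for all $a$. Constants in $O(\cdot)$ are absolute.

**Background.** For laws with densities $p,q$, let $\mathrm{TV}=\int(q-p)_+$ and $\mathrm{BC}=\int\sqrt{pq}$. The Bhattacharyya coefficient BC is multiplicative over products, and

$$1-\mathrm{BC}\le \mathrm{TV}\le\sqrt{-2\ln \mathrm{BC}}.\tag{1}$$

We put $h_j(a,b)=-\ln\mathrm{BC}(P_{a,j},P_{b,j})\in[0,\infty]$.

## 3 Forgetting Classes by Pruning Filters

A request is a *forget set* $F\subset[C]$ of size $r$. The *remain set* is $R=[C]\setminus F$, of size $n=C-r$. A *mask* is the set $T$ of surviving filters. Let $P_R^T=\frac1n\sum_{a\in R}P_a^T$.

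**Definition 1.** The *leak* and *spread* of $T$ for $F$ are

$$\mathrm{Leak}=\frac1r\sum_{c\in F}\mathrm{TV}(P_c^T,P_R^T),\qquad \mathrm{Spread}=\frac1{r^2}\sum_{c,c'\in F}\mathrm{TV}(P_c^T,P_{c'}^T).$$

The *error* $\mathrm{Err}$ is the Bayes error of classifying among the laws $P_a^T$, $a\in R$, with equal priors. A layer *$(\varepsilon,\delta)$-forgets $r$ classes* if every $F$ of size $r$ has a mask with $\mathrm{Leak}\le\varepsilon$ and $\mathrm{Err}\le\delta$. It forgets *exactly* if $\varepsilon=\delta=0$.

For $F=\{c\}$, the quantity $(1-\mathrm{Leak})/2$ is the class-$c$ discriminative ability of [1], evaluated on all surviving filters together. Small leak is stronger than low accuracy of a fixed classifier, and it differs from agreement with a retrained model. By the triangle inequality, $\mathrm{Spread}\le2\,\mathrm{Leak}$.

Our bounds depend on the width through

$$\theta=\frac{\ln(2NC)}{r},\qquad \xi=\theta\ln C.$$

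## 4 Lower Bounds on the Width of Independent Layers

In this section, we treat exact forgetting first, then allow a leak, and finally allow errors as well.

### 4.1 Exact Forgetting

**Theorem 1.** *Let $1\le r\le C-2$. An independent layer that forgets $r$ classes exactly has width at least $C$, and width $\binom Cr$ suffices. For $r=1$, the least width is therefore $C$.*

*Proof.* Let $\mu_j=\frac1C\sum_aP_{a,j}$ and $w_{a,j}=\mathrm{KL}(P_{a,j}\|\mu_j)\le\ln C$. Let $T$ be an exact mask for $F$. Every $c\in F$ has $P_c^T=P_R^T$. So $P_R^T$ is a product measure, and it equals the average of all $C$ laws. Hence $P_R^T=\bigotimes_{j\in T}\mu_j$. The remaining classes are mutually singular, so

$$\sum_{j\in T}w_{a,j}=\mathrm{KL}(P_a^T\|P_R^T)=\mathbf 1\{a\in R\}\ln n .$$

Thus the $N$ vectors $w_{\cdot,j}$ span the indicators of all $n$-subsets of $[C]$. These indicators span $\mathbb R^C$, so $N\ge C$.

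For the upper bound, give each $F$ one filter. It outputs the class label on $R$, and a uniformly random element of $R$ on $F$, as in the example of [5]. To forget $F$, keep only this filter. $\square$

For one class, the bound depends on exactness. Split the classes into $g\ge2$ nearly equal groups, and give each group the filter just described. This forgets one class with leak $0$ and error $O(1/g)$. Large forget sets admit no such shortcut.

### 4.2 A Sharp Threshold at Leak 1/2

**Theorem 2.** *Let $C\ge4$ and $1\le r\le C/2$.*

1. *Some independent layer of width at most $2C^2$ $(1/2,0)$-forgets $r$ classes.*
2. *Every independent layer has a forget set of size $r$ for which every mask with $\mathrm{Err}=0$ has*
$$\mathrm{Leak}\ge\tfrac12-O(\xi^{1/16}).$$

*Hence for each $\varepsilon<1/2$ there is $c_\varepsilon>0$ such that $(\varepsilon,0)$-forgetting requires $N\ge e^{c_\varepsilon r/\ln C}/(2C)$.*

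*Proof Sketch.* For a remaining class $a$, consider the forgotten classes that it can help to hide. Nearly all of them lie in a set $K_a$ that is described by few filters. A random forget set samples all such sets fairly, so $K_a$ is about as dense in $R$ as in $F$. Zero error nearly excludes one three-vertex pattern from the digraph $a\to K_a$, which limits its density to about $1/2$. The full proof is in Appendix A.2. $\square$

Thus, as $\xi\to0$, the best detectors of the forgotten classes keep an average balanced accuracy of at least $3/4-o(1)$.

### 4.3 Lower Bounds that Allow Errors

For a finite list $z$ of nonnegative numbers, define

$$A(z)=\Big(1-\sum_i z_i\Big)_+,\qquad B(z)=\sum_i z_i-\max_i z_i,$$

with $\max\emptyset=0$. Call a finite measure $\nu$ on $(0,1]$ *admissible* if $\int z\,d\nu\le1$. Let $\mathcal A(\nu)$ and $\mathcal B(\nu)$ be the expectations of $A$ and $B$ on a Poisson process with intensity $\nu$.

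**Theorem 3.** *Let $C\ge4$ and $1\le r\le C/2$.*

1. *Every independent layer has a forget set of size $r$ with the following property. For every mask there is an admissible $\nu$ such that*
$$\mathrm{Leak}\ge\mathcal A(\nu)-\kappa,\qquad \mathrm{Err}\ge\mathcal B(\nu)-\kappa,\qquad \kappa=O\big(\xi^{1/5}+\sqrt{\mathrm{Spread}}\big).$$
2. *For every admissible $\nu$ there are independent layers of width $C$ in which every forget set of size $r$ has a mask with $\mathrm{Spread}=0$ and $(\mathrm{Leak},\mathrm{Err})\to(\mathcal A(\nu),\mathcal B(\nu))$ as $C\to\infty$.*
3. *For every $\sigma\ge2$ and admissible $\nu$,*
$$\mathcal A(\nu)+\sigma\mathcal B(\nu)\ge\sigma\ln(1+1/\sigma).$$
*Equality holds when $\nu$ is a mass $\ln(1+1/\sigma)$ at the point $1$.*

*Proof Sketch.* For a random forget set, each surviving filter must treat almost all remaining classes as it treats the forgotten ones. The likelihood ratios of the remaining classes can then have little negative dependence, and positive dependence only increases the expectations of $A$ and $B$. This permits a comparison with a Poisson process. The full proof is in Appendices A.3–A.5. $\square$

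Part 3 gives the frontier in closed form for errors up to $\ln\frac32-\frac13\approx0.072$:

$$\mathrm{Err}=\lambda-1+e^{-\lambda},\qquad \mathrm{Leak}=e^{-\lambda},\qquad 0<\lambda\le\ln\tfrac32 .$$

The leak on this curve tends to $1$ as the error tends to $0$. Comparison with Theorem 2(1) shows that the spread term cannot be dropped. It is, however, small whenever the leak is small.

**Corollary 1.** *There is an absolute $\varepsilon_0>0$ such that, for $C\ge4$ and $r\le C/2$, an independent layer that $(\varepsilon_0,\varepsilon_0)$-forgets $r$ classes has $N\ge e^{\varepsilon_0r/\ln C}/(2C)$.*

*Proof.* Parts 1 and 3 with $\sigma=2$ give $3\varepsilon_0\ge2\ln\frac32-O(\xi^{1/5}+\sqrt{\varepsilon_0})$. For small $\varepsilon_0$, this forces $\xi\ge\varepsilon_0$. $\square$

## 5 Layers that Forget Exactly

In this section, we improve on the $\binom Cr$ filters of Theorem 1. The first result shows that our lower bounds cannot be raised to $e^{\Omega(r)}$.

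**Theorem 4.** *If $C\ge4$ is a power of two, some independent layer of $\exp(O(C/\ln^{1/4}C))$ binary filters forgets $C/2$ classes exactly.*

**Theorem 5.** *Let $1\le r\le C-2$. A layer of width $N$, not necessarily independent, that forgets $r$ classes exactly exists if and only if*
$$\binom N{\lfloor N/2\rfloor}\ge\binom Cr .$$
*If $N\ge4$, it can be chosen so that each filter has the same law on every class.*

*Proof Sketch.* For Theorem 4, the remaining classes are the cells of a subcube partition in which each variable is fixed by few cells. For Theorem 5, the masks must form an antichain, and secret sharing realizes a largest antichain. The full proofs are in Appendices A.6 and A.7. $\square$

In the second construction, every single-filter score is zero. The masks that forget exactly therefore cannot be found by ranking filters.

## 6 Conclusions

We determined how the width of a layer limits forgetting by pruning. With independent filters, one class costs exactly $C$ filters. Hiding half of the classes with no error and leak below $1/2$ costs $\exp(C^{1-o(1)})$ filters, whereas $C$ dependent filters suffice. A guarantee of this kind at practical widths must therefore use joint statistics of the filters, or edits other than pruning.

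The threshold in Theorem 1 lies where [1] observed a breakdown, but we do not claim that it explains those experiments. The bounds for many classes are asymptotic, and our constructions are designed rather than trained. We leave open the exact power of $\ln C$, and the optimal trade-off when both the error and the spread are positive.

## Appendix A: Proofs of Main Results

In the lower bounds of Theorems 2 and 3, we may assume that $\xi$ is below any fixed constant. Since $n\ge r\ge1/\xi$, the number $n$ is then large.

### A.1 A Representative Forget Set

A *level set* is a set $\{b\in[C]:h_j(a,b)\ge t\}$ with $j\in[N]$, $a\in[C]$ and $t\in(0,\infty]$. There are at most $NC^2$ level sets.

**Lemma 1.** *There is a set $F$ of size $r$ such that, for all $s\ge0$, every union $U$ of $s$ level sets satisfies*
$$\left|\frac{|U\cap F|}{r}-\frac{|U|}{C}\right|\le\sqrt{s\theta}.$$

*Proof.* Choose $F$ uniformly. Hoeffding's inequality for sampling without replacement [17] bounds the probability of a deviation above $t$ by $2e^{-2rt^2}$. The total failure probability is therefore at most $\sum_{s\ge1}2(NC^2)^s(2NC)^{-2s}\le2/3$. $\square$

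Both lower bounds use this $F$, which does not depend on the mask.

### A.2 Proof of Theorem 2

**Part 1.** For $a\in[C]$ and $t\in[n]$, create a binary filter $(a,t)$. On class $b$ it fires with probability $0$ if $b<a$, probability $1$ if $b=a$, and probability $1/t$ if $b>a$. Given $R=\{a_1<\dots<a_n\}$, keep the filters $(a_t,t)$. On class $a_s$, the last filter to fire is the $s$-th, so $\mathrm{Err}=0$.

Suppose $c\in F$ exceeds exactly $k\ge1$ remaining classes. On class $c$, the last filter to fire is the $s$-th with probability
$$\frac1s\prod_{t=s+1}^k\Big(1-\frac1t\Big)=\frac1k\qquad(s\le k).$$
Conditionally on this event, the outputs have law $P^T_{a_s}$. So $P_c^T=\frac1k\sum_{s\le k}P^T_{a_s}$, and $\mathrm{TV}(P_c^T,P_R^T)=1-k/n$. This value is also correct for $k=0$.

Add a second family of filters for the reversed order of the classes. There the distance for $c$ is $k/n$. The leaks of the two masks sum to $1$, so one of them is at most $1/2$.

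**Part 2.** Fix $T$ with $\mathrm{Err}=0$, and put $\eta=\xi^{1/4}$.

*Step 1: the pairs that matter.* Let $d(a,c)=\sum_{j\in T}h_j(a,c)$. For $a\in R$, let $O_a=\{c\in F:d(a,c)\le\ln n\}$. Writing $p_a$ for the density of $P_a^T$,
$$1-\mathrm{TV}(P_c^T,P_R^T)\le\sum_{a\in R}\int\min\Big(p_c,\frac{p_a}n\Big)\le\sum_{a\in R}\min\Big(\frac1n,\frac{e^{-d(a,c)}}{\sqrt n}\Big).$$
Averaging over $c$ gives
$$1-\mathrm{Leak}\le\frac1n\sum_{a\in R}\frac{|O_a|}r+n^{-1/2}.\tag{2}$$

*Step 2: sets with short descriptions.* Let
$$V_j(a)=\{b:h_j(a,b)\ge1/3\},\qquad W_j(a)=\{b:h_j(a,b)=\infty\}.$$
Call $j\in T$ *heavy* for $a$ if $|V_j(a)\cap O_a|>\eta^2r$, and *light* otherwise. Each $c\in O_a$ lies in at most $3\ln n$ of the sets $V_j(a)$. So at most $3\eta^{-2}\ln n$ filters are heavy.

Form $K_a$ as follows. Start from $[C]$ and delete $W_j(a)$ for every heavy $j$. This removes nothing from $O_a$. Then, while some light $j$ has $|V_j(a)\cap K_a|>\eta C$, delete $V_j(a)$. This happens at most $1/\eta$ times, and removes at most $\eta r$ elements of $O_a$ in total.

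The complement of $K_a$ is a union of at most $4\eta^{-2}\ln C$ level sets. By Lemma 1, the densities of $K_a$ in $F$ and in $[C]$ differ by at most $2\sqrt\xi/\eta=2\eta$. Since $r\le n$, its densities in $R$ and in $[C]$ also differ by at most $2\eta$. Therefore
$$\frac{|O_a|}r\le\frac{|K_a\cap R|}n+5\eta.\tag{3}$$

*Step 3: the constraint from zero error.* Let $a,b\in R$ be distinct, with $b\in K_a$ and $a\in K_b$. We claim that
$$|K_a\cap K_b|\le2\eta C\le4\eta n.\tag{4}$$
Since $\mathrm{Err}=0$, we have $\mathrm{BC}(P_a^T,P_b^T)=0$. So $h_j(a,b)=\infty$ for some $j\in T$. This $j$ is light for $a$, because $b$ was not deleted from $K_a$. Likewise it is light for $b$.

The laws $P_{a,j}$ and $P_{b,j}$ are carried by disjoint sets. By Cauchy–Schwarz on these sets, every class $c$ satisfies $e^{-2h_j(a,c)}+e^{-2h_j(b,c)}\le1$. As $\frac12\ln2>\frac13$, we get $V_j(a)\cup V_j(b)=[C]$. The stopping rule in Step 2 now gives (4).

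*Step 4: counting arcs.* Define a digraph on $R$ by $a\to b$ if $b\in K_a\setminus\{a\}$. Call a triple $(a,b,c)$ of distinct vertices *bad* if $a\to b$, $b\to a$, $a\to c$ and $b\to c$.

A digraph on $k$ vertices with no bad triple has at most $k^2/2$ arcs. This is clear if it has no 2-cycle. Otherwise take a 2-cycle $\{a,b\}$. Any three arcs between $\{a,b\}$ and another vertex $c$ create a bad triple:

- If $a\to c$ and $b\to c$ are both present, then $(a,b,c)$ is bad.
- If, say, $b\to c$ is the missing arc, then $(a,c,b)$ is bad.

So deleting $a$ and $b$ removes at most $2k-2=(k^2-(k-2)^2)/2$ arcs, and induction applies.

By (4), a uniformly random triple of distinct vertices in our digraph is bad with probability at most $8\eta$. A random $k$-subset therefore contains a bad triple with probability at most $8\eta k^3$. Averaging over subsets, the fraction of ordered pairs that are arcs is at most
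$$\frac{k}{2(k-1)}+8\eta k^3.$$
Take $k=\lceil\eta^{-1/4}\rceil$, which lies between $2$ and $n$. The fraction is then at most $\frac12+O(\xi^{1/16})$. The average of $|K_a\cap R|/n$ exceeds this fraction by at most $1/n$. Now (2) and (3) complete the proof. $\square$

### A.3 A Poisson Comparison

**Lemma 2.** *Let $Q=\bigotimes_jQ_j$ and $P_a=\bigotimes_jP_{a,j}$, $a\in[n]$, be finite products. Suppose each $j$ lies in at most $pn$ of the sets $S_a=\{j:P_{a,j}\ne Q_j\}$. Let $L=\mathrm{TV}(Q,\frac1n\sum_aP_a)$, and let $E$ be the Bayes error among the $P_a$. Then some admissible $\nu$ satisfies*
$$L\ge\mathcal A(\nu)-\kappa',\qquad E\ge\mathcal B(\nu)-\kappa',\qquad\kappa'=O\big((p\ln n)^{1/4}+n^{-1/2}\big).$$

*Proof.* Let $X\sim Q$. Let $\ell_{a,j}$ be the density of the absolutely continuous part of $P_{a,j}$ with respect to $Q_j$, and put
$$z_a(X)=\frac1n\prod_{j\in S_a}\ell_{a,j}(X_j).$$
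Then $\mathbb Ez_a\le1/n$ and $L=\mathbb EA(z)$. Also $E=\frac1n\int(\sum_ap_a-\max_ap_a)\ge\mathbb EB(z)$.

*Step 1: truncation.* Call $a$ *near* if $\mathrm{BC}(P_a,Q)\ge1/n$. Set $y_a=\min(z_a,1)$ for near $a$, and $y_a=0$ otherwise. If $a$ is not near, then $\mathbb E\min(z_a,1)\le\mathbb E\sqrt{z_a}\le n^{-3/2}$. The function $A$ is 1-Lipschitz in each entry and is unchanged by truncation at $1$. The function $B$ is nondecreasing. Hence
$$L\ge\mathbb EA(y)-n^{-1/2},\qquad E\ge\mathbb EB(y).\tag{5}$$

*Step 2: little negative dependence.* Let $X^a$ be $X$ with the coordinates in $S_a$ resampled independently. Then $X^a\sim Q$, and $X^a$ is independent of $y_a(X)$. We claim that
$$D:=\sum_{a\ne b}\mathbb E\Big[y_a(X)\big(y_b(X^a)-y_b(X)\big)_+\Big]\le3\sqrt{2p\ln n}.\tag{6}$$

Only near $a,b$ contribute. For such a pair, let $I=S_a\cap S_b$ and $t_{ab}=\mathrm{TV}(P_a^I,Q^I)$. Put
$$s=\prod_{j\in I}\ell_{a,j}(X_j),\qquad v=\prod_{j\in I}\ell_{b,j}(X_j),\qquad u=\prod_{j\in I}\ell_{b,j}(X^a_j).$$
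Replacing $y$ by $z$ can only increase the summand. The factors indexed by $S_a\setminus I$ and $S_b\setminus I$ are independent of each other and of $(s,u,v)$, and have means at most $1$. So the summand is at most $n^{-2}\mathbb E[s(u-v)_+]$. Since $s$ and $u$ are independent,
$$\mathbb E[s(u-v)_+]\le\mathbb E(u-1)_++\mathbb E(1-v)_++\mathbb E(s-1)_+\le2t_{ba}+t_{ab}.$$

Fix a near $a$. The numbers $-\ln\mathrm{BC}(P_{a,j},Q_j)$ sum to at most $\ln n$, and each $j$ lies in at most $pn$ sets $S_b$. By (1), $\sum_bt_{ab}^2\le2pn\ln n$. Cauchy–Schwarz gives $\sum_bt_{ab}\le n\sqrt{2p\ln n}$, and (6) follows.

*Step 3: smoothing.* For $\eta>0$, let $\rho(x)=\min(1,x_+/\eta)$, and define
$$A_\eta(z)=\frac1\eta\int_0^\eta\Big(1-t-\sum_iz_i\Big)_+dt,$$
$$B_\eta(z)=\sum_iz_i-\int_0^\infty\Big(1-\prod_i\big(1-\rho(z_i-t)\big)\Big)dt.$$
These functions are symmetric, ignore zero entries, and lie within $\eta$ of $A$ and $B$ respectively.

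Let $\Phi$ be either of them. If two different entries are raised by $\alpha,\beta\ge0$, the mixed second difference of $\Phi$ lies in $[0,\alpha\beta/\eta]$. For $A_\eta$, this holds because its second derivative as a function of the sum lies in $[0,1/\eta]$. For $B_\eta$, the difference is the integral of the product of two increments of $\rho$ and a factor in $[0,1]$. One increment is at most $\beta/\eta$, and the other has integral at most $\alpha$.

*Step 4: decoupling.* Let $\tilde y$ have independent entries with the same marginals as $y$, and be independent of everything else. Define
$$H_a=\mathbb E\Phi\big(\tilde y_{<a},y_a(X),y_{>a}(X)\big),\qquad H_{n+1}=\mathbb E\Phi(\tilde y).$$
By the independence noted in Step 2, $H_{a+1}=\mathbb E\Phi(\tilde y_{<a},y_a(X),y_{>a}(X^a))$. Consider
$$\Delta(w)=\Phi(\tilde y_{<a},y_a(X),w)-\Phi(\tilde y_{<a},0,w).$$
The subtracted term has the same expectation at $w=y_{>a}(X)$ and at $w=y_{>a}(X^a)$. Hence
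$$H_{a+1}-H_a=\mathbb E\big[\Delta(y_{>a}(X^a))-\Delta(y_{>a}(X))\big].$$
By Step 3, $\Delta$ is nondecreasing and $(y_a(X)/\eta)$-Lipschitz in each entry. Summing over $a$ gives $\mathbb E\Phi(\tilde y)\le\mathbb E\Phi(y)+D/\eta$.

*Step 5: Poissonization.* One index at a time, replace $\tilde y_a$ by a Poisson(1) number of independent copies. By Step 3, the effect on $\Phi$ of inserting $x_1,\dots,x_m$ differs from the sum of their separate effects by at most $\eta^{-1}\sum_{i<i'}x_ix_{i'}$. Since $\mathbb Em=1$ and $\mathbb E\binom m2=\frac12$, each replacement changes $\mathbb E\Phi$ by at most $1/(2\eta n^2)$.

The resulting nonzero entries form a Poisson process. Its intensity $\nu$ is the sum of the laws of the $y_a$, restricted to $(0,1]$, and is admissible. Thus
$$\mathbb EA(y)\ge\mathcal A(\nu)-2\eta-\frac{D+1/n}{\eta},$$
and the same holds for $B$ and $\mathcal B$. Take $\eta=\sqrt{D+1/n}$, and use (5) and (6). $\square$

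### A.4 Proof of Theorem 3, Parts 1 and 2

**Part 1.** Fix $T$, and write $\gamma=\mathrm{Spread}$. Choose $c\in F$ whose average TV distance on $T$ to the members of $F$ is at most $\gamma$. Then
$$\mathrm{Leak}\ge\mathrm{TV}(P_c^T,P_R^T)-\gamma.$$
Let $G\subseteq F$ consist of the classes within distance $1/2$ of $c$. By Markov's inequality and (1),
$$|F\setminus G|\le2\gamma r,\qquad\sum_{b\in G}\sum_{j\in T}h_j(c,b)\le2\gamma r.\tag{7}$$

Put $p=\theta\xi^{-1/5}$, and start from $U=\emptyset$. While some level set $V=\{b:h_j(c,b)\ge t\}$ with $j\in T$ satisfies
$$\frac{|V\setminus U|}C>\max\Big(p,\frac{2|V\cap G|}r\Big),$$
add $V$ to $U$. Suppose this stops after $s$ steps, and let $u=|U|/C$. Then $s\le u/p$ and $|U\cap G|/r\le u/2$. Lemma 1 and (7) give
$$u-\sqrt{u\theta/p}\le u/2+2\gamma.$$
Since $\sqrt{u\theta/p}\le u/4+\theta/p$, we obtain $u\le8\gamma+4\xi^{1/5}$.

Call $a\notin U$ *exceptional for $j$* if at most $pC$ classes $b\notin U$ have $h_j(c,b)\ge h_j(c,a)$. At most $pC\le2pn$ classes are exceptional for each $j$.

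Suppose $V=\{b:h_j(c,b)\ge t\}$ contains a non-exceptional class outside $U$. Then $|V\setminus U|>pC$, so the stopping rule gives $|V\setminus U|\le(2C/r)|V\cap G|$. Integrating over $t$, summing over $j$, and using (7),
$$\sum_{j\in T}\ \sum_{\substack{a\notin U\\ a\text{ not exceptional for }j}}h_j(c,a)\le4\gamma C\le8\gamma n.$$

For $a\in R$, let $P'_a$ be the product over $j\in T$ whose $j$-th factor is $P_{a,j}$ if $a$ is exceptional for $j$, and $P_{c,j}$ otherwise. By (1) and Cauchy–Schwarz,
$$\frac1n\sum_{a\in R}\mathrm{TV}(P_a^T,P_a')\le2u+4\sqrt\gamma .$$
Replacing the $P_a^T$ by the $P_a'$ changes both $\mathrm{TV}(P_c^T,P_R^T)$ and $\mathrm{Err}$ by at most this amount. Now apply Lemma 2 to the $P_a'$, with $Q=P_c^T$ and parameter $2p$. Since $p\ln n\le\xi^{4/5}$ and $1/n\le\xi$, the total loss is $O(\xi^{1/5}+\sqrt\gamma)$.

**Part 2.** Let $n$ exceed the total mass of $\nu$. Create one filter for each class $a$, as follows.

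- On classes other than $a$, it has law $\nu/n$ on $(0,1]$, with the remaining mass at $0$.
- On class $a$, it has law $z\,\nu(dz)$ on $(0,1]$, with the remaining mass at $2$.

Keep $T=R$. All forgotten classes then have the same law $Q$, so $\mathrm{Spread}=0$. Under $Q$, the variable $z_a$ of Lemma 2 is the output of filter $a$. An output of $2$ identifies the class. Hence $\mathrm{Leak}=\mathbb EA(z)$ and $\mathrm{Err}=\mathbb EB(z)$.

The nonzero outputs form a binomial process, which converges in total variation to the Poisson process with intensity $\nu$. Both expectations converge, because $A\le1$ and $B$ is at most the number of points, whose second moment is bounded. $\square$

### A.5 Proof of Theorem 3, Part 3

Let $\Lambda(t)=\nu((t,1])$ and $\chi(x)=x-1+e^{-x}$. The expected sum of the points is $\int_0^1\Lambda$, and their expected maximum is $\int_0^1(1-e^{-\Lambda})$. For $u\in(0,\frac12)$, write
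$$x=\Lambda(u),\qquad\tau=\Lambda(\tfrac12),\qquad y=\Lambda(1-u),$$
so that $y\le\tau\le x$. Then
$$\mathcal B(\nu)=\int_0^{1/2}[\chi(x)+\chi(y)]\,du.$$

Let $W$ be the sum of the points $z_i\le\frac12$. Then $\mathbb E(1-W)_+\ge1-\int_0^{1/2}(x-\tau)\,du$. For $z>\frac12$, the inequality $(1-z-W)_+\ge1-z-\sum_i\min(z_i,1-z)$ gives
$$\mathbb E(1-z-W)_+\ge\int_0^{1-z}(1+\tau-x)\,du.$$
There is no point above $\frac12$ with probability $e^{-\tau}$. There is exactly one, located in $dz$, with probability $e^{-\tau}\nu(dz)$. Adding these contributions,
$$\mathcal A(\nu)\ge\int_0^{1/2}e^{-\tau}\big[1+(1+\tau-y)(1+\tau-x)\big]\,du .$$
The derivative of the integrand in $\tau$ is $e^{-\tau}(\tau-y)(x-\tau)$, which is nonnegative on $[y,x]$. So the integrand is at least its value at $\tau=y$. It remains to show that, for $x,y\ge0$,
$$e^{-y}(2+y-x)+\sigma\chi(x)+\sigma\chi(y)\ge2\sigma\ln(1+1/\sigma).\tag{8}$$

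Put $k=e^{-y}\in(0,1]$. The left side is minimized over $x$ at $e^{-x}=1-k/\sigma$, where it equals
$$v(k)=k(1-\ln k)+(\sigma-k)\ln\frac\sigma{\sigma-k}+\sigma(k-1-\ln k).$$
We have
$$v'(k)=1+\sigma-\frac\sigma k+\ln\frac{\sigma-k}{\sigma k},\qquad v''(k)=\frac{\sigma-k}{k^2}-\frac1{\sigma-k}.$$
Since $\sigma\ge2\ge2k$, the function $v$ is convex. Its derivative vanishes at $k=\sigma/(1+\sigma)$, where $v=2\sigma\ln(1+1/\sigma)$. This proves (8).

Finally, a mass $\lambda$ at the point $1$ has $\mathcal A=e^{-\lambda}$ and $\mathcal B=\chi(\lambda)$. This gives equality at $\lambda=\ln(1+1/\sigma)$. $\square$

### A.6 Proof of Theorem 4

The following eight subcubes partition $\{0,1\}^4$ [14, 15]:

- value 0: `001*`, `0*01`, `01*0`, `*000`;
- value 1: `110*`, `1*10`, `10*1`, `*111`.

Each variable is free in two cells, fixed to $0$ in three, and fixed to $1$ in three.

This is level $1$. Level $h$ uses four blocks of $4^{h-1}$ variables. A cell is obtained by taking a cell above and replacing each fixed bit by a level-$(h-1)$ cell of that value in the corresponding block. It inherits the value of the outer cell. By induction, level $h$ is a partition into $2^{3^h}$ cells of codimension $3^h$, half of each value. Each variable is fixed in a fraction $(3/4)^h$ of the cells.

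Small $C$ is covered by Theorem 1. Write $n=C/2=2^k$, and choose the largest $h$ with $3^h\le k$. Subdivide each cell using $k-3^h$ new variables private to that cell. This partitions a cube into $n$ subcubes of equal size. Each variable is fixed in at least one and at most $pn$ of them, where $p=(3/4)^h=O(k^{-0.26})$.

Create one filter for each pattern in $\{0,1,*\}^C$ with at most $pn$ fixed entries. On class $a$ it outputs the $a$-th entry, with $*$ read as an independent fair bit. The width is at most
$$\sum_{i\le pn}\binom Ci2^i=\exp\big(O(Cp\ln(e/p))\big)=\exp\big(O(C/\ln^{1/4}C)\big).$$

Given $F$, assign the $n$ cells to the remaining classes, and the whole cube to each forgotten class. Each variable then defines one of our patterns. Two variables cannot define the same pattern, since they would be positively correlated under the uniform distribution. Keep the corresponding filters. The remaining classes are uniform on disjoint cells, and their mixture is uniform on the cube. This is also the law of every forgotten class. $\square$

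### A.7 Proof of Theorem 5

**Necessity.** Choose an exact mask $T_F$ for each $F$. Suppose that $F\ne F'$ and $T_F\subseteq T_{F'}$. Take $c\in F'\setminus F$ and $a\notin F\cup\{c\}$. The classes $a$ and $c$ are mutually singular on $T_F$, and hence on $T_{F'}$.

On $T_{F'}$, however, class $c$ has the law of the remain mixture for $F'$. Every class is absolutely continuous with respect to that mixture, whether it belongs to $F'$ or not. This is a contradiction. So the masks form an antichain of $\binom Cr$ sets. By Sperner's theorem, an antichain of subsets of $[N]$ has at most $\binom N{\lfloor N/2\rfloor}$ members.

**Sufficiency.** Choose distinct sets $T_F$ of size $\lfloor N/2\rfloor$, and identify the labels with $\mathbb Z_C$. On class $a$, do the following independently for each $F$:

1. Let $s_F=a$ if $a\notin F$. Otherwise draw $s_F$ uniformly from $[C]\setminus F$.
2. Give the filters in $T_F$ shares in $\mathbb Z_C$ that are uniform subject to summing to $s_F$.

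Each filter outputs its list of shares.

The filters in $T_F$ determine $s_F$, so $\mathrm{Err}=0$. They miss at least one share of every other $s_{F'}$. The other shares they hold are therefore uniform, and independent of the class and of the shares of $s_F$. Thus the law on $T_F$ is the image of the law of $s_F$ under a fixed channel. The variable $s_F$ is uniform on $R$ both under a forgotten class and under the remain mixture, so $\mathrm{Leak}=0$.

If $N\ge4$, every $s_F$ has at least two shares. Each single filter then has a uniform output on every class. $\square$
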